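# The Volumes of Gomory-Chvátal Closures Are Well Ordered

Claude

*Autonomous unpublished manuscript*

The Gomory-Chvátal closure of a compact convex set in $\mathbb R^n$ is a rational polytope, however irrational the set may be. We ask what all these polytopes have in common. Every nonempty closure contains a point whose denominator is at most $2^{2^{n+5}}$, and a full-dimensional closure contains a copy of the original set scaled by the reciprocal of this number. In both statements the order $2^n$ of the exponent is optimal. Furthermore, the closures inside any bounded region are well-quasi-ordered by inclusion. It follows that, for each $n$, the volumes of the closures in $\mathbb R^n$ form a well-ordered set.

*Key words:* Gomory-Chvátal closure; cutting planes; geometry of numbers; well-quasi-ordering

*MSC subject classification:* Primary: 90C10; secondary: 52C07, 06A07

## 1. Introduction

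Rounding is the oldest source of cutting planes in integer programming (Gomory [11], Chvátal [5]). If $c$ is integral and $cx$ never exceeds $\delta$ on a set $K\subseteq\mathbb R^n$, then the integer points of $K$ obey $cx\le\lfloor\delta\rfloor$. Imposing all of these Gomory-Chvátal (GC) cuts at once yields the GC closure $K'$. Schrijver [16] proved that the closure of a rational polyhedron is a rational polyhedron. Dunkel and Schulz [9] obtained the same conclusion for nonrational polytopes, and Dadush et al. [7] did so, independently, for all compact convex sets. Braun and Pokutta [4] shortened the proof, and Zhu [19] extended the result to certain unbounded sets.

From now on, a *closure* is a set $K'$ with $K$ compact and convex. The closure of a nonrational polytope has denominators although its input has none. This suggests a question that, to our knowledge, has not been raised: *how much of the arithmetic of a closure is dictated by the dimension alone?* In dimension one, every closure is integral. In the plane, a vertex of a closure can already have any denominator, so one might expect few restrictions.

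In this paper, we show that the restrictions are severe. Let $C_n:=2^{2^{n+5}}$.

- Every nonempty closure in $\mathbb R^n$ has a relative interior point with denominator at most $C_n$. If $K'$ is full-dimensional, it contains a translate of $C_n^{-1}K$ (Theorem 5.1). Neither statement holds with a constant of the form $2^{o(2^n)}$.
- Every infinite sequence of closures in a bounded region has an increasing subsequence (Theorem 5.2). Hence there is no infinite strictly decreasing sequence of closures, and the intersection of *any* family of closures in a bounded region is a rational polytope.
- The volumes of the closures in $\mathbb R^n$ form a well-ordered set (Theorem 5.3). This needs no bounded region, and it includes the relative volumes of lower-dimensional closures. For $n\ge2$, the order type is at least $\omega^\omega$, and the smallest volume of a full-dimensional closure is $2^{-\Theta(n2^n)}$.

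All three results appear to be new even for closures of rational polytopes. The last one resembles the theorem of Jørgensen and Thurston on the volumes of hyperbolic 3-manifolds [17]. We do not determine the exact order type or the best constants.

Several earlier results bound the GC procedure in terms of the dimension. Cornuéjols et al. [6] showed that a compact convex set with *empty* closure has lattice width at most $n$. Averkov et al. [2] bounded the number of rounds that bring a rational polyhedron into the affine hull of its integer hull, provided that the integer hull has an integer point in its relative interior.

The result closest to our Theorem 5.1 is due to Garzón Mora and Haase [10]. It concerns the Fine interior of an integral polytope, which is the GC closure of a slightly shrunken copy of that polytope. For these special closures, their finiteness theorem for the Fine spectrum implies the scaling statement with an unspecified constant. Their proof uses that the normals of the tight inequalities span a polytope with a single interior lattice point. This fails for general closures (see §3).

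Our repeated use of Dirichlet's theorem, with its doubly exponential cost, follows Hensley [12], Lagarias and Ziegler [13], and Pikhurko [15]. Two of our examples adapt the simplices of Zaks et al. [18]. Well-quasi-orders have entered cutting-plane theory through Dickson's lemma (Averkov [1], Zhu [19]) and through integer packing sets (Del Pia et al. [8]). There they serve to show that the closure of one given set is polyhedral. Here we compare the closures of unrelated sets.

We fix notation in §2 and outline the argument in §3. The tools are collected in §4, and the proofs follow in §5.

## 2. Basics and notations

Throughout, $K\subseteq\mathbb R^n$ is nonempty, compact, and convex. Let $\mathbb A$ be the vector space of real affine functions on $\mathbb R^n$, and let $M\subseteq\mathbb A$ be the lattice of those with integer coefficients. We call $\psi\in M$ a *cut* for $K$ if $\psi>-1$ on $K$. The function $\delta-cx$ is a cut exactly when $\delta\ge\lfloor\max_K cx\rfloor$. Thus,
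$$K'=\{x\in\mathbb R^n\mid \psi(x)\ge0\text{ for every cut }\psi\text{ for }K\}.$$
We have $K'\subseteq K$, because a point outside $K$ can be separated from $K$ by an integral vector with a margin larger than one.

The *denominator* of $x\in\mathbb Q^n$ is the least integer $q\ge1$ with $qx\in\mathbb Z^n$. The *width* of $K$ in direction $c$ is $\max_Kcx-\min_Kcx$, and the *lattice width* is the infimum of the widths over $c\in\mathbb Z^n\setminus\{0\}$. A *unimodular map* is an affine bijection of $\mathbb R^n$ that maps $\mathbb Z^n$ onto itself. Such maps preserve denominators and commute with the closure operator.

The *relative volume* of a rational polytope is its volume within its affine hull, normalized so that the lattice of integer vectors parallel to that hull has determinant one. A point has relative volume one. A family of sets is *well-quasi-ordered by inclusion* if every infinite sequence $Q_1,Q_2,\dots$ of members contains $Q_i\subseteq Q_j$ for some $i<j$.

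## 3. General proof idea

One would like to use compactness, but a small closure need not come from a small set. The triangle
$$\{x\in\mathbb R^2\mid |x_1|\le Nx_2+\tfrac12,\ x_2\le\tfrac12\}$$
has the cuts $Nx_2+x_1$, $Nx_2-x_1$, and $-x_2$. Its closure is $\{0\}$, while its area grows with $N$, and so does the number of lattice points in the triangle spanned by the three normals. Our strategy is to show that the section $K\cap\operatorname{aff}(K')$ is nevertheless comparable to $K'$, and that it can take the place of $K$. We proceed in five steps.

*Step 1: Rotating inequalities uniformly.* Dunkel and Schulz [9, Lemma 5.4] rotate a cut for a face into a cut for the whole polytope. We rotate around $\operatorname{aff}(K')$, which need not support $K$, and we need bounds that do not depend on $K$. For this, we construct an integral function whose addition compensates for all small rounding errors. We call it an anchor.

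*Step 2: The size of a closure.* A linear program finds the point of $K'$ that is deepest with respect to the cuts. If its depth were too small, an anchor would turn the dual solution into a cut that removes this point. The bounds on scaling, width, and denominators follow.

*Step 3: Well-quasi-ordering.* In any infinite list of cuts, infinitely many are nonnegative combinations of smaller ones. Applied on every rational affine subspace, this controls the limit of a sequence of closures, including its boundary.

*Step 4: Examples.* We construct closures that are very small, closures with large denominators only, and infinitely many closures in a bounded region.

*Step 5: Proof of the main result.* By Step 2, closures of bounded volume can be moved into a common cube. There, Step 3 applies.

## 4. Preliminaries

We use three known theorems.

**Theorem 4.1** (Dadush et al. [7]; Dunkel and Schulz [9] for polytopes). *The closure $K'$ is defined by finitely many cuts for $K$.*

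**Theorem 4.2** (Dirichlet). *For $a_1,\dots,a_r\in\mathbb R$ and positive integers $m_1,\dots,m_r$, there are integers $k,z_1,\dots,z_r$ with $1\le k\le m_1\cdots m_r$ and $|z_i-ka_i|\le1/m_i$ for all $i$.*

**Theorem 4.3** (Flatness; see [3, §VII.8]). *A full-dimensional compact convex set in $\mathbb R^d$ of lattice width greater than $d^{5/2}$ contains an integer point.*

Shrinking the set slightly shows that the integer point can be found in the interior. The next two lemmas are standard.

**Lemma 4.1.** *Let $L\subseteq\mathbb R^d$ be a full-dimensional compact convex set of lattice width at least $w>0$. Then $\operatorname{vol}(L)\ge2^{-O(d^2)}w^d$. Moreover, a unimodular map takes $L$ into $[-R,R]^d$, where $R$ depends only on $d$, $w$, and an upper bound on $\operatorname{vol}(L)$.*

*Proof.* By John's theorem, $L$ contains an ellipsoid, the image of the unit ball under an affine map with linear part $T$, whose $d$-fold dilate about its center contains $L$. The width of $L$ in direction $c$ is at most $2d\|T^{\mathsf T}c\|_2$. Basis reduction [14] gives a basis $c_1,\dots,c_d$ of $\mathbb Z^d$ with
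$$\prod_i\|T^{\mathsf T}c_i\|_2\le2^{d(d-1)/4}|\det T|.$$
Each factor is at least $w/(2d)$, and $|\det T|$ is at most $\operatorname{vol}(L)$ divided by the volume of the unit ball. This proves the volume bound, and it bounds each factor from above. Now apply $x\mapsto(c_1x,\dots,c_dx)$, followed by an integral translation. □

**Lemma 4.2.** *Let $\Lambda$ be a full-rank lattice in a finite-dimensional real vector space $U$. Let $w_1,w_2,\dots\in U$ satisfy $|\ell(w_m)|\to\infty$ for every nonzero linear form $\ell$ that is integral on $\Lambda$. Then, for every $\eta>0$ and every nonempty open $O\subseteq U$, the set $\{tw_m\mid0<t<\eta\}+O$ meets $\Lambda$ for all large $m$.*

*Proof.* Push the uniform probability measure on $(0,\eta)$ forward to the torus $U/\Lambda$ by $t\mapsto tw_m$. The Fourier coefficient at $\ell\ne0$ has modulus at most $1/(\pi\eta|\ell(w_m)|)$, which tends to zero. By Weyl's criterion, these measures converge to the Haar measure. Hence they eventually give positive mass to the image of $-O$. □

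The last lemma serves to verify examples. Its proof uses the observation behind the finite augmentation step in [9, §5.3].

**Lemma 4.3.** *Let $K_\varepsilon$, for small $\varepsilon>0$, be compact convex sets that contain a common ball around a point $v$. Suppose that $\psi(v)\ge0$ whenever $\psi$ is a cut for $K_\varepsilon$ for arbitrarily small values of $\varepsilon$. Then $v\in K_\varepsilon'$ for all sufficiently small $\varepsilon$.*

*Proof.* If a cut $\delta-cx$ for some $K_\varepsilon$ is negative at $v$, then its value at $v$ lies in $(-1,0)$, and $\|c\|_2$ is less than the reciprocal of the radius of the ball. There are finitely many such functions in $M$, and none of them is a cut once $\varepsilon$ is small enough. □

## 5. The main proof

In Steps 1 and 2, we fix $K$ with $K'\ne\varnothing$ and a finite set $\Psi$ of cuts that defines $K'$. We write
$$A:=\operatorname{aff}(K'),\qquad d:=\dim A,\qquad W:=\{f\in\mathbb A\mid f=0\text{ on }A\},\qquad\Psi_0:=\Psi\cap W.$$

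### 5.1. Step 1

For a finite set $\Phi$ of cuts, let $S(\Phi):=\operatorname{conv}(\Phi\cup\{0,-1\})\subseteq\mathbb A$, where $0$ and $-1$ are constant functions. For $\eta\ge0$, every member of $\eta S(\Phi)$ is at least $-\eta$ on $K$. For integers $r\ge0$, put
$$\eta_r:=\tfrac12-2^{-r-1},\qquad V_r:=2^{\,2^{r+3}-3r-8}.$$
Both sequences increase. A list $\psi_1,\dots,\psi_r\in\Phi$ is *anchored in $\Phi$* if there are $p\in M$ and positive integers $m_1,\dots,m_r$ with $m_1\cdots m_r\le V_r$ such that
$$p+\sum_{i=1}^re_i\psi_i\in\eta_rS(\Phi)\qquad\text{whenever }|e_i|\le1/m_i\text{ for all }i.\tag{1}$$
The empty list is anchored, with $p=0$. The following lemma extends an anchored list.

**Lemma 5.1.** *Let $\psi_1,\dots,\psi_r$ be anchored in $\Phi$. Let $\chi_1,\dots,\chi_N\in\Phi$, let $\lambda_1\ge\dots\ge\lambda_N>0$ have sum one, and let $0\le\gamma\le1$. Suppose that*
$$u:=\sum_{j=1}^N\lambda_j\chi_j-\gamma\in\operatorname{span}(\psi_1,\dots,\psi_r).$$
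*Then $\psi_1,\dots,\psi_r,\chi_1,\dots,\chi_b$ is anchored in $\Phi$ for some $b$ with $1\le b\le\max\{1,N-1\}$.*

*Proof.* Some $b$ in this range satisfies $\lambda_b\ge2^{-b}$. This is clear for $N=1$. If it failed for $N\ge2$, then $\lambda_N\le\lambda_{N-1}<2^{-(N-1)}$, and the sum of the $\lambda_j$ would be less than one.

Write $S:=S(\Phi)$. We have
$$u+\sum_{j=1}^bf_j\chi_j\in4S\qquad\text{whenever }|f_j|\le2^{-b}\text{ for all }j,\tag{2}$$
because this function is a nonnegative combination of $\chi_1,\dots,\chi_N,-1$ with total weight at most $1+b2^{-b}+\gamma\le4$.

Take $p$ and the $m_i$ from (1), and set $V:=m_1\cdots m_r$ and $h:=2^{-2r-4}/V$. Write $hu=\sum_ia_i\psi_i$. Theorem 4.2 gives $1\le k\le2^rV$ and integers $z_i=ka_i+\theta_i$ with $|\theta_i|\le1/(2m_i)$. Define
$$\bar p:=p+\sum_iz_i\psi_i\in M,\qquad\bar m:=2^b/h=2^{b+2r+4}V.$$
If $|e_i|\le1/(2m_i)$ and $|f_j|\le1/\bar m$, then (1) and (2) give
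$$\bar p+\sum_ie_i\psi_i+\sum_{j\le b}f_j\chi_j=\Big(p+\sum_i(\theta_i+e_i)\psi_i\Big)+kh\Big(u+\sum_{j\le b}\frac{f_j}{kh}\chi_j\Big)\in(\eta_r+4kh)S.$$
Here $\eta_r+4kh\le\eta_r+2^{-r-2}\le\eta_{r+b}$. Thus (1) holds for the longer list, with the integers $2m_1,\dots,2m_r,\bar m,\dots,\bar m$.

Their product $\bar V$ satisfies $\log_2\bar V\le(b+1)\log_2V_r+r+b(b+2r+4)$. Substituting the definition of $V_r$, we obtain
$$\log_2\bar V-\log_2V_{r+b}\le b(b-1)-r(b-1)-(2^b-b-1)2^{r+3}.$$
The right-hand side is nonpositive, since $2^b-b-1\ge\binom b2$. □

**Lemma 5.2.** *The space $W$ has a basis that is anchored in $\Psi_0$.*

*Proof.* Near a relative interior point of $K'$, only the cuts in $\Psi_0$ are binding. Hence the inequalities $\psi\ge0$ with $\psi\in\Psi_0$ define $A$. By Farkas' lemma, $W$ is the cone generated by $\Psi_0$.

Suppose that a linearly independent list is anchored in $\Psi_0$ and spans a proper subspace $W_1$ of $W$. The images of $\Psi_0\setminus W_1$ generate $W/W_1$ as a cone. Therefore some convex combination $\sum_{j=1}^N\lambda_j\chi_j$ of members of $\Psi_0\setminus W_1$ lies in $W_1$. Choose it with $N$ minimal and $\lambda_1\ge\dots\ge\lambda_N$. Then $N\ge2$.

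The functions $\chi_1,\dots,\chi_{N-1}$ are independent modulo $W_1$, since a dependence among them could be used to shorten the combination. Lemma 5.1 with $\gamma=0$ thus yields a longer independent anchored list. We start with the empty list and repeat. □

We can now prove the rotation lemma. Put $\varepsilon_n:=1/(2V_n)$.

**Lemma 5.3.** *If $\chi\in M$ satisfies $\chi>-\varepsilon_n$ on $K\cap A$, then $\chi\ge0$ on $K'$.*

*Proof.* Let $\psi_1,\dots,\psi_r$ be the basis from Lemma 5.2, where $r=n-d$, and take $p$ and the $m_i$ from (1). The image of $K$ under $(\psi_1,\dots,\psi_r,\chi)$ is compact and convex, and it misses the closed ray $\{0\}\times(-\infty,-\varepsilon_n]$. Separate the two sets strictly by a linear form that is larger on the image. The coefficient of the last coordinate is nonnegative, and it is nonzero because $K\cap A\ne\varnothing$. Hence there is $w=\sum_ia_i\psi_i$ with $\chi+w>-\varepsilon_n$ on $K$.

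Choose $1\le k\le V_n$ and integers $z_i=ka_i+\theta_i$ with $|\theta_i|\le1/m_i$. The function
$$g:=k\chi+\sum_iz_i\psi_i+p=k(\chi+w)+\Big(p+\sum_i\theta_i\psi_i\Big)$$
belongs to $M$ and exceeds $-\frac12-\frac12$ on $K$. So $g$ is a cut, and $k\chi+p=g\ge0$ on $K'$. Finally, $p\le0$ on $A$, because $p\in\eta_rS(\Psi_0)$. □

### 5.2. Step 2

We first compare $K'$ with the section $K\cap A$.

**Lemma 5.4.** *The closure $K'$ contains a translate of $\rho(K\cap A)$, where $\rho:=1/(1+4V_{n+1})$.*

*Proof.* The case $d=0$ is trivial, so let $d\ge1$. Consider the linear program
$$\gamma:=\max\{s\mid x\in A,\ \psi(x)\ge s\text{ for all }\psi\in\Psi\setminus\Psi_0\}.$$
Its value is finite because $K'$ is bounded. It is positive because every $\psi\in\Psi\setminus\Psi_0$ is positive on the relative interior of $K'$. Let $x^*\in K'$ be optimal.

A basic optimal dual solution provides $\chi_1,\dots,\chi_N\in\Psi\setminus\Psi_0$, with $N\le d+1$, and weights $\lambda_1\ge\dots\ge\lambda_N>0$ of sum one, such that
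$$\sum_j\lambda_j\chi_j-\gamma\in W,\qquad\chi_j(x^*)=\gamma\ \text{ for all }j.\tag{3}$$
Let $\Phi:=\Psi_0\cup\{\chi_1,\dots,\chi_N\}$ and $S:=S(\Phi)$. Every member of $S$ is at most $\gamma$ at $x^*$.

We claim that $\gamma\ge1/(4V_{n+1})$. Suppose not. For $0\le t\le N$, define
$$\tau_t:=\sum_{j>t}\lambda_j,\qquad u_t:=\sum_{j>t}\lambda_j\chi_j-\gamma.$$
Let $\mathcal B_t$ be the basis from Lemma 5.2, followed by $\chi_1,\dots,\chi_t$. By (3), $u_t$ lies in the span of $\mathcal B_t$. The list $\mathcal B_0$ is anchored in $\Phi$. If $\mathcal B_t$ is anchored and $\tau_t>\gamma$, then Lemma 5.1, applied to $u_t/\tau_t$, shows that $\mathcal B_{t+b}$ is anchored for some $b\ge1$ with $t+b\le N$. Since $\tau_N=0$, we arrive at an anchored list $\mathcal B_t$ with $\tau_t\le\gamma$. Its length is at most $(n-d)+(d+1)=n+1$.

Now apply Theorem 4.2 to the coefficients of $u_t$ in this list, with the integers $m_i$ from (1). Adding $p$ to the rounded combination, we obtain $1\le k\le V_{n+1}$ and a function
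$$g=f+ku_t\in M\qquad\text{with }f\in\tfrac12S.$$
We have $u_t\in2\gamma S$ and $\frac12+2k\gamma<1$. Hence $g$ is a cut. On the other hand, $\tau_t\le\gamma<\frac14$, so
$$g(x^*)\le\tfrac12\gamma+k(\tau_t-1)\gamma<0.$$
This contradicts $x^*\in K'$ and proves the claim.

For $y\in K\cap A$, the point $(x^*+\gamma y)/(1+\gamma)$ lies in $A$. Each $\psi\in\Psi\setminus\Psi_0$ is nonnegative there, since $\psi(x^*)\ge\gamma$ and $\psi(y)>-1$. Thus $K'$ contains a translate of $\frac{\gamma}{1+\gamma}(K\cap A)$, and $\frac{\gamma}{1+\gamma}\ge\rho$. □

Together with the rotation lemma, this gives our first theorem.

**Theorem 5.1.** *Let $K\subseteq\mathbb R^n$ be compact and convex with $K'\ne\varnothing$, and let $C_n=2^{2^{n+5}}$.*

(i) *$K'$ contains a translate of $C_n^{-1}\big(K\cap\operatorname{aff}(K')\big)$.*

(ii) *For every $c\in\mathbb Z^n$, the width of $K'$ in direction $c$ is either zero or at least $1/C_n$.*

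(iii) *The relative interior of $K'$ contains a point with denominator at most $C_n$.*

*Proof.* Since $1/\rho\le2^{2^{n+4}}$, part (i) follows from Lemma 5.4.

Suppose that $c\in\mathbb Z^n$ and that $K\cap A$ has width less than $1/(8V_n^2)$ in direction $c$. Then $|cx-\beta|<1/(16V_n^2)$ on $K\cap A$ for some real $\beta$. Choose integers $1\le k\le4V_n$ and $z$ with $|k\beta-z|\le1/(4V_n)$. Then $|kcx-z|<\varepsilon_n$ on $K\cap A$. Lemma 5.3, applied to both signs, shows that
$$kcx=z\text{ on }K',\qquad\text{where }1\le k\le4V_n.\tag{4}$$
Consequently, if $cx$ is not constant on $K'$, then Lemma 5.4 shows that the width of $K'$ in direction $c$ is at least
$$\frac{\rho}{8V_n^2}\ge\frac{2^{6n+13}}{C_n}.\tag{5}$$
This proves (ii).

After a unimodular map, we have $K'=\{\alpha\}\times L$, where $\alpha\in\mathbb Q^{n-d}$ and $L\subseteq\mathbb R^d$ is full-dimensional. The numbers $c\alpha$ with $c\in\mathbb Z^{n-d}$ form a finite, and hence cyclic, subgroup of $\mathbb Q/\mathbb Z$. Its order $q$ is the denominator of $\alpha$. Applying (4) to a generator gives $q\le4V_n\le C_n/2$. If $d=0$, we are done.

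Otherwise, let $m$ be the least multiple of $q$ that exceeds $n^{5/2}2^{-6n-13}C_n$. Then $m\le C_n$. By (5), the lattice width of $mL$ exceeds $d^{5/2}$, so $mL$ has an integer point $y$ in its interior. The point $(\alpha,y/m)$ satisfies (iii). □

### 5.3. Step 3

Fix a cube $B=[-R,R]^n$, with $R$ a positive integer, and equip $\mathbb A$ with the norm $\|f\|:=\max_B|f|$. The proof of the next lemma surrounds one direction by integral approximations from all sides. It is a relative of the tent construction in [9] and of the uses of Kronecker's theorem in [4, 7].

**Lemma 5.5.** *Let $\psi_1,\psi_2,\dots$ be distinct members of $M$, and let $\eta>0$. There are an index $i$ and infinitely many $m$ such that $\psi_m-\psi_i$ is a nonnegative combination of functions $\chi\in M$, each satisfying $\|\chi-t\psi_m\|\le\eta$ for some $t\in(0,\eta)$.*

*Proof.* Choose a rational affine subspace of $\mathbb A$ of least dimension that contains infinitely many terms, and discard the other terms. Write the subspace as $\psi_i+U$, and put $\Lambda:=U\cap M$ and $w_m:=\psi_m-\psi_i$. If $\ell\ne0$ is a linear form on $U$ that is integral on $\Lambda$, then each of its level sets contains only finitely many $w_m$, by minimality. Hence $|\ell(w_m)|\to\infty$.

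Choose nonempty open subsets $O_0,\dots,O_s$ of $U$, inside the ball of radius $\eta/2$, such that $0\in\operatorname{conv}(e_0,\dots,e_s)$ for all choices $e_l\in O_l$. Small neighborhoods of the vertices of a small simplex around $0$ will do. Choose also $0<\eta'\le\eta$ with $\eta'\|\psi_i\|\le\eta/2$.

By Lemma 4.2, for all large $m$ there are $t_l\in(0,\eta')$ and $e_l\in O_l$ with $\chi_l:=t_lw_m+e_l\in\Lambda$. Then $\|\chi_l-t_l\psi_m\|\le\eta$. A convex combination that cancels the $e_l$ turns the $\chi_l$ into a positive multiple of $w_m$. □

**Theorem 5.2.** *Every infinite sequence of closures that lie in a common bounded subset of $\mathbb R^n$ has a subsequence $Q_{j_1}\subseteq Q_{j_2}\subseteq\cdots$. In particular, the closures in a bounded set are well-quasi-ordered by inclusion.*

The sets whose closures are taken need not be uniformly bounded.

*Proof.* Let $Q_j=K_j'$. We may assume that all $Q_j$ are nonempty. The section $H_j:=K_j\cap\operatorname{aff}(Q_j)$ contains $Q_j$, and by Theorem 5.1(i) its diameter is at most $C_n$ times that of $Q_j$. Thus we can choose $B$ to contain every $H_j$. Define
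$$\Gamma_j:=\{\psi\in M\mid\psi>-1\text{ on }H_j,\ \psi\ge0\text{ on }Q_j\}.$$
This set contains all cuts for $K_j$, so it defines $Q_j$. Put $\eta:=\varepsilon_n/2\le\frac14$. Lemma 5.3 implies
$$\psi\in\Gamma_j,\quad0<t\le\eta,\quad\chi\in M,\quad\|\chi-t\psi\|\le\eta\quad\Longrightarrow\quad\chi\in\Gamma_j,\tag{6}$$
because such a $\chi$ exceeds $-\varepsilon_n$ on $H_j$.

Let $E$ be a nonempty rational affine subspace of $\mathbb R^n$. The restrictions to $E$ of the members of $M$ form a lattice $M_E$. We measure an affine function $g$ on $E$ by the quotient norm
$$\|g\|_E:=\min\{\|f\|\mid f\in\mathbb A,\ f|_E=g\}.$$
We say that $j$ *induces* $g\in M_E$ if $g$ is the restriction of a member of $\Gamma_j$.

There are countably many pairs $(E,g)$. After passing to a diagonal subsequence, each $g\in M_E$ is induced either by all large $j$ or by only finitely many $j$. Let $G_E$ be the set of functions of the first kind, and let
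$$P_E:=\{x\in E\mid g(x)\ge0\text{ for all }g\in G_E\}.$$
The functions $R\pm x_i$ belong to every $\Gamma_j$, so $P_E\subseteq B$. Finally, let $T$ be the convex set of those points that lie in $Q_j$ for all large $j$.

**Claim 5.1.** *A finite subset of $G_E$ defines $P_E$.*

*Proof of Claim 5.1.* Call $g\in G_E$ *reducible* if it is a nonnegative combination of members of $G_E$ of strictly smaller norm. Every ball contains only finitely many members of $M_E$. By induction on the norm, the irreducible functions therefore define $P_E$.

Suppose that $g_1,g_2,\dots$ are distinct and irreducible. Then $\|g_m\|_E\to\infty$. For each $m$, choose $j(m)$ so large that it induces $g_m$, but induces no member of $M_E\setminus G_E$ of norm at most $\|g_m\|_E$. Let $\psi_m\in\Gamma_{j(m)}$ restrict to $g_m$.

Lemma 5.5 gives a fixed $i$ and arbitrarily large $m$ for which $\psi_m$ equals $\psi_i$ plus a nonnegative combination of functions $\chi$ as described there. By (6), each such $\chi$ lies in $\Gamma_{j(m)}$. For large $m$, its restriction to $E$ has norm at most $\eta\|g_m\|_E+\eta<\|g_m\|_E$, and so belongs to $G_E$. Also $\|g_i\|_E<\|g_m\|_E$. Hence $g_m$ is reducible, a contradiction. □

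**Claim 5.2.** *The interior of $P_E$, taken in $E$, is contained in $T$.*

*Proof of Claim 5.2.* Since $T$ is convex, it suffices to consider a rational interior point $x$. Let $q$ be its denominator. Suppose that, for infinitely many $j$, some $\psi_j\in\Gamma_j$ satisfies $\psi_j(x)<0$. Let $g_j:=\psi_j|_E$. No function occurs infinitely often among the $g_j$, for it would belong to $G_E$ and be negative at $x$. Thus $\|g_j\|_E\to\infty$.

Apply Theorem 4.2 to the $n+1$ coefficients of $\psi_j/\|g_j\|_E$. We obtain a bound $N$ independent of $j$, integers $1\le k_j\le N$, and functions $\chi_j\in M$ with
$$\|\chi_j-t_j\psi_j\|\le\min\{\eta,1/q\},\qquad t_j:=k_j/\|g_j\|_E.$$
Since $t_j\to0$, property (6) gives $\chi_j\in\Gamma_j$ for large $j$. The restriction of $\chi_j$ to $E$ has norm between $\frac34$ and $N+\frac14$. So some nonzero $g$ occurs infinitely often among these restrictions, and $g\in G_E$.

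Because $x\in B$ and $\psi_j(x)<0$, we have $g(x)<1/q$. As $g(x)$ is a multiple of $1/q$, it follows that $g(x)\le0$. But an affine function on $E$ that is nonnegative on $P_E$ and nonpositive at an interior point is identically zero. This is a contradiction. □

**Claim 5.3.** *For every $E$, we have $Q_j\cap E\subseteq T$ for all large $j$.*

*Proof of Claim 5.3.* We use induction on $\dim E$. All large $j$ induce every function of the finite set from Claim 5.1, so $Q_j\cap E\subseteq P_E$ for these $j$. The interior points of $P_E$ lie in $T$ by Claim 5.2. Every other point of $P_E$ is a zero of a nonconstant function in the finite set. These zeros form finitely many rational hyperplanes of $E$, to which the induction hypothesis applies. If $\dim E=0$, there are no such hyperplanes. □

Take $E=\mathbb R^n$. For each large $j$, the finitely many vertices of $Q_j$ lie in $T$. Hence $Q_j\subseteq Q_l$ for all sufficiently large $l$, and we can select an increasing subsequence. □

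**Corollary 5.1.** (i) *There is no infinite strictly decreasing sequence of closures in $\mathbb R^n$.*

(ii) *If a nonempty family of closures lies in a bounded set, then its intersection is the intersection of finitely many members. In particular, it is a rational polytope.*

(iii) *For every $w\in\mathbb R^n$, the values $\max_{x\in Q}wx$, as $Q$ ranges over the nonempty closures in a bounded set, form a well-ordered set.*

*Proof.* A decreasing sequence lies in its first term, which gives (i). A well-quasi-ordered family has finitely many minimal members, and every member contains one of them. This gives (ii). Part (iii) holds because the maximum is monotone in $Q$. □

### 5.4. Step 4

Let $s_1:=2$ and $s_{i+1}:=s_1\cdots s_i+1$ be the Sylvester sequence, and put $t_n:=s_1\cdots s_n$. By induction,
$$\sum_{i=1}^n\frac1{s_i}=1-\frac1{t_n},\qquad t_n\ge2^{2^{n-1}}.$$

In each example below, $K_0$ is a full-dimensional polytope, and every compact subset of its interior lies in $K_\varepsilon$ for small $\varepsilon$. If $\varphi-1$ is a cut for $K_\varepsilon$ for arbitrarily small $\varepsilon$, then $\varphi$ is nonzero and is nonnegative on $K_0$. To place an interior point $v$ of $K_0$ in $K_\varepsilon'$, it suffices by Lemma 4.3 to check that $\varphi(v)\ge1$ for these $\varphi$.

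We also use the following observation. Let $\Delta$ be an integral simplex with vertex $0$, and let $\kappa>1$. Then
$$\varphi\in M,\quad\varphi\ge0\text{ on }\kappa\Delta,\quad\varphi(0)\ne0\quad\Longrightarrow\quad\varphi\ge1\text{ on }\Delta.\tag{7}$$
Indeed, $\varphi$ is positive and integral at each vertex of $\Delta$.

**Lemma 5.6.** *In Theorem 5.1(i), $C_n$ cannot be replaced by a number smaller than $t_n+1$. Moreover, some closure in $\mathbb R^n$ has volume $t_n^{1-n}/n!$.*

*Proof.* Let $t:=t_n$, and consider
$$K_\varepsilon:=\Big\{x\ \Big|\ x_i\ge\varepsilon\text{ for all }i,\ \sum_i\frac{x_i}{s_i}\le1+\frac1t-\varepsilon\Big\},\qquad Q:=\Big\{x\ \Big|\ x_i\ge1\text{ for all }i,\ \sum_i\frac{x_i}{s_i}\le1\Big\}.$$
The functions $x_i-1$ and $t-\sum_i(t/s_i)x_i$ are cuts, so $K_\varepsilon'\subseteq Q$.

Conversely, let $\varphi\in M$ be nonzero and nonnegative on $K_0$. If $\varphi(0)\ne0$, then (7), applied to $\Delta=\{x\ge0\mid\sum_ix_i/s_i\le1\}$, gives $\varphi\ge1$ on $Q$. If $\varphi(0)=0$, then the coefficients of $\varphi$ are nonnegative and not all zero, and again $\varphi\ge1$ on $Q$. Applying Lemma 4.3 to the vertices of $Q$, we get $K_\varepsilon'=Q$ for small $\varepsilon$.

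The simplex $Q$ is homothetic to $K_\varepsilon$, with a ratio that tends to $1/(t+1)$. Its volume is $\prod_i(s_i/t)/n!=t^{1-n}/n!$. □

**Lemma 5.7.** *For $n\ge2$, some rational simplex in $\mathbb R^n$ has a nonempty closure in which every rational point has denominator at least $t_{n-1}\ge2^{2^{n-2}}$.*

*Proof.* Let $t:=t_{n-1}$. For small rational $\varepsilon>0$, define
$$K_\varepsilon:=\Big\{x\ \Big|\ x_i\ge\varepsilon\text{ for }i<n,\ \ x_n\ge\varepsilon\big(x_1-\tfrac12\big),\ \ \sum_{i<n}\frac{x_i}{s_i}+x_n\le1+\frac1{2t}\Big\}.$$
Rounding shows that $K_\varepsilon'$ satisfies $x_i\ge1$ for $i<n$ and $\sum_{i<n}x_i/s_i+x_n\le1$. Together with $K_\varepsilon'\subseteq K_\varepsilon$, this gives $0<x_n\le1/t$ on $K_\varepsilon'$. The bound on the denominators follows.

It remains to show that $v:=(1,\dots,1,1/t)$ lies in $K_\varepsilon'$ for small $\varepsilon$. Let $\varphi-1$ be a cut for arbitrarily small $\varepsilon$. If $\varphi(0)\ne0$, then (7), applied to $\Delta=\{x\ge0\mid\sum_{i<n}x_i/s_i+x_n\le1\}$, gives $\varphi(v)\ge1$. If $\varphi(0)=0$, then all coefficients of $\varphi$ are nonnegative. The function $\varphi$ is not a multiple of $x_n$, because it must be positive at $(\varepsilon,\dots,\varepsilon,0)\in K_\varepsilon$. So again $\varphi(v)\ge1$. □

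The last example shows that Theorem 5.2 cannot be strengthened to finiteness.

**Lemma 5.8.** *Let $P$ be a full-dimensional integral polytope with vertices $v_1,\dots,v_k$. For each $l$, let $\varphi_l\in M$ have coprime coefficients, vanish at $v_l$, and be positive on $P\setminus\{v_l\}$. Then $Q:=\{x\in P\mid\varphi_l(x)\ge1\text{ for all }l\}$ is a closure.*

*Proof.* Describe $P$ by finitely many inequalities $\psi_i\ge0$ with $\psi_i\in M$, and let
$$K_\varepsilon:=\{x\mid\psi_i(x)\ge-1+\varepsilon\text{ for all }i,\ \varphi_l(x)\ge\varepsilon\text{ for all }l\}.$$
Then $K_\varepsilon'\subseteq Q$. Moreover, $P\subseteq K_0$, and $Q$ lies in the interior of $K_0$.

Let $\varphi\in M$ be nonzero and nonnegative on $K_0$. If $\varphi$ vanishes at no $v_l$, then $\varphi\ge1$ on $P$. If $\varphi(v_l)=0$, then $\varphi$ is a positive integral multiple of $\varphi_l$, since $\varphi_l\ge0$ is the only constraint of $K_0$ that is binding at $v_l$. In both cases, $\varphi\ge1$ on $Q$. Lemma 4.3 gives $K_\varepsilon'=Q$ for small $\varepsilon$. □

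For instance, take the unit square and $\varphi_1=x_1+Nx_2$ at the origin. At each of the other three vertices, take the $\ell_1$-distance from that vertex. For $N\ge2$, the lemma then gives a closure that contains the vertex $(1/(N+1),1/(N+1))$ exactly when this point satisfies the other three inequalities, which it does not. We therefore use a larger square. In $[0,3]^2$, the same choices give a closure with vertex $(0,1/N)$. Thus the denominators of vertices are unbounded, even in the plane.

### 5.5. Step 5

We now combine the previous steps.

**Theorem 5.3.** *For every $n$, the relative volumes of the nonempty GC closures of compact convex subsets of $\mathbb R^n$ form a well-ordered set. For $n\ge2$, the volumes of the full-dimensional closures have order type at least $\omega^\omega$, and the least of them is $2^{-\Theta(n2^n)}$.*

*Proof.* Suppose that $Q_1,Q_2,\dots$ are closures with strictly decreasing relative volumes. We may assume that they have a common dimension $d\ge1$. After unimodular maps, we have $Q_j=\{\alpha_j\}\times L_j$, where $\alpha_j\in[0,1)^{n-d}$ and $L_j\subseteq\mathbb R^d$. The volume of $L_j$ is at most that of $L_1$, and its lattice width is at least $1/C_n$ by Theorem 5.1(ii).

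By Lemma 4.1, further unimodular maps move all $Q_j$ into one cube. Theorem 5.2 then gives $i<j$ with $Q_i\subseteq Q_j$. These two polytopes have the same affine hull, so the relative volume of $Q_i$ is at most that of $Q_j$. This contradiction proves the first assertion.

By Theorem 5.1(ii) and Lemma 4.1, a full-dimensional closure has volume at least $2^{-O(n^2)}C_n^{-n}$. Lemma 5.6 provides one of volume at most $2^{-(n-1)2^{n-1}}$. For $n\ge2$, these bounds give the order of the least volume.

Finally, let $n\ge2$, and let $P$ be a full-dimensional integral polytope with $k$ vertices. At each vertex $v_l$, choose a function $\sigma_l$ that is admissible in Lemma 5.8. Choose $\sigma_l^*\in M$ that vanishes at $v_l$, such that the linear parts of $\sigma_l$ and $\sigma_l^*$ extend to a basis of $\mathbb Z^n$. For large integers $N_l$, the function $N_l\sigma_l+\sigma_l^*$ is admissible as well. It removes from $P$ a piece of positive volume $a_l(N_l)$, and this piece shrinks to $v_l$ as $N_l\to\infty$. Hence all numbers
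$$\operatorname{vol}(P)-a_1(N_1)-\dots-a_k(N_k),\qquad N_1,\dots,N_k\text{ large},$$
are volumes of closures.

For every $\delta>0$, the sums $-a_1(N_1)-\dots-a_k(N_k)$ that lie in $(-\delta,0)$ contain a set of order type $\omega^k$. This follows by induction on $k$: select values $-a_k(N_k)$ that increase strictly to zero, and insert a set of order type $\omega^{k-1}$ just below each of them. Since $k$ can be arbitrarily large, the order type is at least $\omega^\omega$. □
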